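# Reweighted Pooling Versus Ensembling for Ridge Regression: Sharp Power Laws Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data fall into clusters that share a linear outcome model, ridge regression can be fit within each cluster and averaged, or fit once to the pooled sample. Pooling is known to win under random effects. In the analogous unsupervised problem it wins once the sources are optimally weighted. We determine how much a convex ensemble can gain over optimally *reweighted* pooled ridge regression under fixed effects, in the limit of small risk.

Take a unit-norm coefficient vector, a fixed noise level, an isotropic test point and oracle tuning, and let $r$ be the excess risk of the best ensemble. To leading order as $r\to0$, the best cluster-weighted pooled learner has excess risk at most

- $4\cdot3^{-9/4}\,r^{3/4}$ under mean shift, in the proportional regime;
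- $3\cdot2^{-8/3}\,r^{2/3}$ in the same regime when each cluster contains boundedly many mean-shifted batches;
- $r^{1/2}$ for arbitrary designs.

Two-cluster examples attain all three exponents, even if every observation receives its own nonnegative weight. The last example also defeats every monotone spectral filter. None of the leading constants can be lowered uniformly over noise levels.

## 1 Introduction

Modern training sets are often assembled from studies, sites or batches whose covariate distributions differ. The analyst can then *pool*, fitting one model to all the data, or *ensemble*, fitting one model per cluster and taking a convex combination. Ramchandran and Mukherjee (2026) compare the two strategies for ridge regression when clusters differ only in their covariate means. Under random effects they find that tuned pooling wins. Under fixed effects they derive risk formulas and leave the comparison open, although their simulations with tuned ridge favor pooling there too.

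The same authors draw a parallel with the unsupervised problem of Baharav et al. (2025). In that problem neither strategy dominates without weights, but pooling dominates once the sources are weighted optimally. This suggests a way to extend the random-effects conclusion to fixed effects. An ensemble uses the cluster labels and has $2K-1$ tuning parameters, whereas pooled ridge has one. Perhaps any advantage of the ensemble disappears when the pooled learner may also reweight its data.

In this paper we show that it does not, and we find how large the remaining advantage can be. The answer is a power law whose exponent depends on the structure of the covariate shift.

### 1.1 Summary of Contributions

**Lower bounds for ensembles.** From any convex ensemble of ridge learners with excess risk $r$, we construct cluster weights for which pooled ridge has at most the following excess risk, to leading order as $r\to0$ (Theorem 2.3). The number of clusters and the noise level are fixed, and $\|\beta\|=1$. The first two rows concern the proportional regime and are uniform in the means.

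| Covariate shift | Reweighted pooled risk |
|---|---|
| One mean per cluster | $4\cdot3^{-9/4}\,r^{3/4}$ |
| At most $k$ batch means per cluster, $k\ge2$ fixed | $3\cdot2^{-8/3}\,r^{2/3}$ |
| Arbitrary designs | $r^{1/2}$ |

**Matching examples.** Each exponent is attained with two clusters, even against oracle nonnegative weights on individual observations (Theorems 2.4 and 2.5). The first example satisfies the assumptions of Ramchandran and Mukherjee (2026), with means that are large but bounded in $n$. In their model, therefore, no such reweighting keeps pooled ridge within a constant factor of the ensemble uniformly over the means. The first two leading constants are approached as the noise level grows, and the third is approached at every noise level. The third example is a fixed design on which all reweighted monotone spectral filters fail as well.

### 1.2 Related Work

**Pooling versus ensembling.** Ramchandran and Mukherjee (2021) show that pooling is superior for unbiased least squares, and their 2026 paper is our starting point. Dobriban and Sheng (2020) quantify the cost of one-shot distributed ridge regression under random effects. Guan et al. (2019) give exact fixed-design conditions for an ensemble to beat merged ridge at prespecified penalties. They observe that less correlated biases help an ensemble, an idea that goes back to Krogh and Vedelsby (1995) and that drives our examples. These works use unweighted pooling as the comparator.

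**Weighted pooling.** Baharav et al. (2025) prove that the optimally weighted SVD of stacked data dominates optimally weighted aggregation of per-source SVDs when the signal is fully shared. Kovačević et al. (2026) analyze source-weighted ridge regression and identify weights that are Bayes optimal under a Gaussian prior. We show that dominance fails for regression with a fixed coefficient vector, by an unbounded factor, and we identify the inequalities that replace it. Instance-wise comparisons among spectral methods are discussed in Appendix A.1.

## 2 Main Results

We first describe the setup, then bound the ensemble and the reweighted pooled learner from below, and finally compare them.

### 2.1 Setup

Cluster $\ell=1,\dots,K$ has design $X_\ell\in\mathbb R^{n_\ell\times p}$ and outcomes $Y_\ell$. Stacking gives $X$, with rows $x_1^\top,\dots,x_n^\top$, and $Y$. Given $X$, the vector $Y$ has mean $X\beta$ and covariance $\sigma^2I$. Here $\sigma>0$, and $\beta$ is deterministic and normalized so that $\|\beta\|=1$. At a centered isotropic test point, the excess prediction risk of a linear estimator $\hat\beta=\mathbf LY$ is
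$$
\mathbb E\big(\|\hat\beta-\beta\|^2\mid X\big)=\|(I-\mathbf LX)\beta\|^2+\sigma^2\|\mathbf L\|_F^2 .
$$
We call this the risk. We call $(I-\mathbf LX)\beta$ the bias vector and the second term the variance.

Put $S_\ell=X_\ell^\top X_\ell/n$. An **ensemble** is an estimator
$$
\sum_{\ell=1}^K w_\ell\,(S_\ell+\rho_\ell I)^+X_\ell^\top Y_\ell/n,\qquad \rho_\ell\ge0,\quad w_\ell\ge0,\quad\sum_\ell w_\ell=1 .
$$
Let $R_{\rm ens}$ be the infimum of its risk over all penalties and weights.

For $a\in[0,\infty)^n$ put $D=\mathrm{diag}(a)$ and $A=X^\top DX/n$. The **reweighted pooled learner** is
$$
\hat\beta_a=\arg\min_b\Big\{\frac1n\sum_i a_i(Y_i-x_i^\top b)^2+\|b\|^2\Big\}=(I+A)^{-1}X^\top DY/n .
$$
The overall scale of $a$ plays the role of the inverse penalty. Let $R_{\rm obs}$ be the infimum of its risk over all $a$, and $R_{\rm clu}$ the infimum over $a$ that are constant on clusters.

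Finally, let $R_{\rm filt}$ be the infimum of the risk of $f(A)A^+X^\top DY/n$ over all $a$ and all nondecreasing $f$ with $f(0)=0$. This class contains ridge, gradient flow, principal component regression and their positive multiples. Clearly
$$
R_{\rm filt}\le R_{\rm obs}\le R_{\rm clu}\le\text{risk of optimally tuned pooled ridge}\le1 .
$$

**Assumption 2.1** ($k$ batches per cluster).

1. **Covariates.** Each cluster is a union of at most $k$ batches. In batch $j$, $x_i=\mu_j+z_i$ with $z_i=\Sigma^{1/2}Z_i$. The coordinates of all the $Z_i$ are i.i.d. from a fixed subgaussian law with mean $0$ and variance $1$. The spectrum of $\Sigma$ lies in $[\eta,\eta^{-1}]$ for a fixed $\eta>0$. The $\mu_j$ are deterministic, with norms bounded in $n$.
2. **Asymptotic regime.** $K$, $k$ and $\sigma$ are fixed, $p/n\to\gamma\in(0,\infty)$, and $\mathrm{Tr}\,\Sigma/n\to\bar\gamma$. The fraction of the sample in batch $j$ tends to $\pi_j>0$.

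**Remark 2.2.** The case $k=1$ is the mean-shift model of Ramchandran and Mukherjee (2026). For $k\ge2$ the clusters also have different covariances. All infima above are oracle infima, so the tuning may depend on $X$, $\beta$ and $\sigma$. In particular, $R_{\rm obs}$ covers importance weighting and any covariate-based selection of observations.

Throughout we write
$$
c_1=4\cdot3^{-9/4}\approx0.338,\qquad c_2=3\cdot2^{-8/3}\approx0.472,\qquad v=\sigma^2\bar\gamma,\qquad\chi=\sqrt{\bar\gamma}/\sigma .
$$

### 2.2 Analysis of Ridge Regression Ensembles

Our first theorem limits how far the ensemble risk can fall below the reweighted pooled risk.

**Theorem 2.3.**

1. Under Assumption 2.1 with $k=1$, with probability tending to one,
$$R_{\rm clu}\le(c_1+o_{\mathbb P}(1))\,R_{\rm ens}^{3/4}+C\,R_{\rm ens}^{7/8}.$$
2. Under Assumption 2.1 with any $k$, with probability tending to one,
$$R_{\rm clu}\le(c_2+o_{\mathbb P}(1))\,R_{\rm ens}^{2/3}+C\,R_{\rm ens}^{5/6}.$$
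3. For arbitrary matrices $X_1,\dots,X_K$,
$$R_{\rm clu}\le R_{\rm ens}^{1/2}+(2K)^4R_{\rm ens}^{2/3}.$$

The constant $C$ depends on the fixed parameters in Assumption 2.1, but not on $\beta$, on the means, or on the bound for their norms.

The bias operator of each ridge learner is a positive semidefinite contraction. The components of the members' biases along $\beta$ therefore cannot cancel, although the much larger orthogonal components can. Each part of the theorem turns this constraint into cluster weights. Part 3 keeps a single cluster. Part 2 uses weights roughly proportional to $w_\ell/\rho_\ell$. Part 1 makes $\beta$ an approximate eigenvector of $A$, and truncates the weights of clusters for which this would cost too much variance.

### 2.3 Analysis of Reweighted Pooled Regression

We next give examples in which no reweighting does better.

**Theorem 2.4.** Fix $\gamma$, $\Sigma$, $\sigma$ and the coordinate law as in Assumption 2.1, and let $\delta>0$. For every sufficiently small $r>0$, each statement below holds with probability tending to one, for some deterministic $\beta$ and means and two clusters of equal size.

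1. With $k=1$,
$$R_{\rm ens}\le(1+\delta)(1+\sqrt\chi)^2\,r\qquad\text{and}\qquad R_{\rm obs}\ge(1-\delta)\,c_1r^{3/4}.$$
2. With $k=2$,
$$R_{\rm ens}\le(1+\delta)(1+\sqrt\chi)^2\,r\qquad\text{and}\qquad R_{\rm obs}\ge(1-\delta)\,c_2r^{2/3}.$$

In part 2 the ensemble has equal weights and a common penalty.

The main difficulty is that the $n$ observation weights are unbounded and may depend on $X$, so the usual deterministic equivalents do not apply. Lemma A.4 reduces any low-risk reweighting to two numbers per batch.

The ensemble in part 1 gives one cluster a weight of order $r^{1/4}$. A vanishing weight is necessary: for $k=1$, an ensemble of risk $r$ whose weights are all at least $w_{\min}$ forces $R_{\rm clu}\le Cr/w_{\min}^2$ (Appendix A.3).

**Theorem 2.5.** Let $0<\kappa<1$, $0<r\le(\kappa/24)^4$ and $N\ge4$. There are designs $X_1,X_2\in\mathbb R^{N\times(2N+2)}$ and a unit vector $\beta$ such that the simple average of the two ridgeless learners has risk at most $r+\sigma^2/N$, whereas
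$$
R_{\rm filt}\ge\min\big\{(1-\kappa)^4\sqrt r,\ (\sigma\kappa^2/120)^2\big\}.
$$

With $\kappa$ fixed, $N$ large and $r=1/N$, an untuned average has risk $O(1/n)$. Every reweighted monotone spectral filter has risk at least of order $1/\sqrt n$.

### 2.4 Comparison of Ensemble vs Reweighted Pooled Learners

**Corollary 2.6.**

1. For every $\gamma$, $\Sigma$, $\sigma$ as in Assumption 2.1 and every $\Gamma<\infty$, there is a two-cluster mean-shift model in which $\mathbb P(R_{\rm obs}>\Gamma R_{\rm ens})\to1$.
2. At no fixed $\sigma$ can a bound in Theorem 2.3 be replaced by $CR_{\rm ens}^\theta$ with $\theta$ larger than $3/4$, $2/3$ or $1/2$, respectively.
3. None of the leading constants $c_1$, $c_2$, $1$ can be replaced by a smaller number valid for all $\sigma$.

Parts 2 and 3 remain true with $R_{\rm obs}$ in place of $R_{\rm clu}$, and with $R_{\rm filt}$ in the case of arbitrary designs.

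## 3 Discussion

The dominance of pooling under random effects does not extend to fixed effects, even up to a constant and even with the most favorable nonnegative weights. What holds is a power law. When the best reweighted pooled risk $R$ is small, an ensemble can reach order $R^{4/3}$ under mean shift, $R^{3/2}$ with batches inside clusters, and $R^2$ in general, and no lower order.

This is consistent with the finding of Ramchandran and Mukherjee (2026) that cluster geometry had little effect in simulations. In their displayed experiments $\beta$ is drawn independently of the means and is nearly orthogonal to them. In our batch examples $\beta$ lies in the span of the means, and the clusters err on opposite sides of it.

**Limitations and future work.** Our comparisons concern excess risk under oracle tuning, with convex ensemble weights and nonnegative observation weights. The means in Theorem 2.4 grow as $r\to0$, and the design in Theorem 2.5 is ill-conditioned. Theorem 2.4 is about ridge regression and makes no claim about other filters. At a fixed noise level we determine the first two leading constants only up to a factor depending on $\chi$. Their exact dependence on $\chi$ is open, as is a data-driven choice between the strategies.

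## A Appendix

### A.1 Further Related Work

**Instance-wise comparisons of spectral methods.** Dhillon et al. (2013) show that in fixed design, principal component regression is within a constant factor of ridge and can be arbitrarily better. Kim et al. (2026) show that for Gaussian designs with bounded signal-to-noise ratio, it dominates all monotone shrinkage filters up to constants. These results compare functions of a single Gram matrix. An ensemble combines functions of several noncommuting Gram matrices, and Theorem 2.5 shows that this can beat every monotone filter of every reweighted one.

### A.2 Background Results

We use two standard facts.

**Proposition A.1** (Vershynin, 2018, Theorem 4.4.5; Rudelson and Vershynin, 2013). Let $Z\in\mathbb R^{n\times p}$ and $\xi\in\mathbb R^p$ have independent, centered, unit-variance entries of bounded subgaussian norm. There are $C,c>0$, depending only on that bound, such that for all $t>0$ and all deterministic matrices $B$,
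$$
\mathbb P\big(\|Z\|_{\rm op}>C(\sqrt n+\sqrt p+t)\big)\le2e^{-t^2},
$$
$$
\mathbb P\big(|\xi^\top B\xi-\mathrm{Tr}B|>t\big)\le2\exp\big\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|_{\rm op})\big\}.
$$

The second inequality (Hanson–Wright) applies in particular to $\xi=Z^\top\alpha$ for a deterministic unit vector $\alpha$.

Let $E$ be the matrix with rows $z_i^\top$, and $E_\ell$ its block for cluster $\ell$. Let $e_1,\dots,e_4$ be the first four coordinate vectors, $W$ their span, and $\Pi$ the projection onto $W^\perp$. For $\alpha\in\mathbb R^n$ write $|\alpha|_q=(n^{-1}\sum_i|\alpha_i|^q)^{1/q}$.

**Lemma A.2.** Under Assumption 2.1, $\|z_i\|^2/n$ and $\|x_i\|^2/n$ equal $\bar\gamma+o_{\mathbb P}(1)$ uniformly in $i$. Moreover, there are constants $\Lambda,C$, independent of the means, such that with probability tending to one
$$
\|E\|_{\rm op}^2\le\Lambda n,\qquad\max_{t\le4}|Ee_t|_4\le C,
$$
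$$
|\alpha|_2\le C\big(\|\Pi E^\top\alpha\|/n+|\alpha|_1\big)\quad\text{for all }\alpha\in\mathbb R^n.\tag{1}
$$

*Proof.* The claim on row norms follows from Hanson–Wright, a union bound and the boundedness of the means. The operator norm bound follows from Proposition A.1. The fourth-moment bound follows from Chebyshev's inequality, since the $z_i^\top e_t$ are independent and uniformly subgaussian.

Inequality (1) is of the type found by Kashin (1977), and we prove it with the net argument of Baraniuk et al. (2008). Since $\mathrm{Tr}(\Pi\Sigma)\ge\eta(p-4)$, there is $c_0\in(0,\sqrt\Lambda)$ such that each fixed unit vector $\alpha$ satisfies $\|\Pi E^\top\alpha\|\ge2c_0\sqrt n$ with probability at least $1-2e^{-cn}$. Take a $(c_0/\sqrt\Lambda)$-net of the unit sphere on each support of size $s=\lceil c'n\rceil$. These nets have at most $\binom ns(3\sqrt\Lambda/c_0)^s\le e^{cn/2}$ points in total if $c'$ is small. Hence, with probability tending to one, $\|\Pi E^\top\alpha\|/n\ge c_0|\alpha|_2$ for all $s$-sparse $\alpha$.

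For general $\alpha$, write $\alpha=\alpha'+\alpha''$, where $\alpha'$ keeps the $s$ entries of largest magnitude. The entries of $\alpha''$ are at most $|\alpha|_1/c'$ in magnitude, so $|\alpha''|_2\le|\alpha|_1/\sqrt{c'}$. Also $c_0|\alpha'|_2\le\|\Pi E^\top\alpha\|/n+\sqrt\Lambda|\alpha''|_2$. This gives (1). ∎

Whenever Assumption 2.1 is in force, we work on the event of this lemma. Put $v_\ell=\sigma^2\mathrm{Tr}(S_\ell)/n=v\,n_\ell/n+o_{\mathbb P}(1)$, and let $V_\ell$ be the variance of the ridge learner on cluster $\ell$.

Since $X_\ell-E_\ell$ has rank at most $k$, Weyl's inequalities show that all but the top $k$ eigenvalues of $S_\ell$ are at most $\Lambda$. They also show that these remaining eigenvalues sum to at least $\|E_\ell\|_F^2/n-2k\Lambda=(1-o_{\mathbb P}(1))\mathrm{Tr}S_\ell$. A positive eigenvalue $s$ contributes $\sigma^2s/\{n(s+\rho_\ell)^2\}$ to $V_\ell$. So there is $0\le\delta_n=o_{\mathbb P}(1)$ such that, for all penalties,
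$$
\frac{v_\ell}{(1+\delta_n)(\rho_\ell+\Lambda)^2}\le V_\ell\le\frac{v_\ell}{\rho_\ell^2}.\tag{2}
$$

### A.3 Proof of Theorem 2.3

Fix an ensemble and let $r$ be its risk. It suffices to prove each bound with $r$ in place of $R_{\rm ens}$.

Let $B_\ell=\rho_\ell(S_\ell+\rho_\ell I)^{-1}$, read as the projection onto $\ker S_\ell$ if $\rho_\ell=0$. Put $H_\ell=I-B_\ell$ and $b_\ell=\beta^\top B_\ell\beta\ge0$. Then
$$
r=\|\Delta\|^2+V,\qquad\Delta=\sum_\ell w_\ell B_\ell\beta,\qquad V=\sum_\ell w_\ell^2V_\ell,
$$
and
$$
\sum_\ell w_\ell b_\ell=\beta^\top\Delta\le\|\Delta\|\le\sqrt r.\tag{3}
$$

**Arbitrary designs.** If $Kr^{1/6}>1/2$, the claim follows from $R_{\rm clu}\le1$. Otherwise, the clusters with $w_\ell\ge r^{1/6}$ carry total weight at least $1-Kr^{1/6}$. By (3), one of them has $b_\ell\le\sqrt r(1+2Kr^{1/6})$. For this cluster $\|B_\ell\beta\|^2\le b_\ell$ and $V_\ell\le r/w_\ell^2\le r^{2/3}$. Its ridge learner is a cluster-weighted pooled learner, or a limit of such learners if $\rho_\ell=0$. Thus $R_{\rm clu}\le\sqrt r+(2K+1)r^{2/3}$, which proves part 3.

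**Preliminaries for parts 1 and 2.** Since $R_{\rm clu}\le1$, we may assume that $r$ is below a small constant. Constants in $O(\cdot)$ do not depend on $\beta$ or the means, and for vectors $O(\cdot)$ refers to the norm. Define
$$
\omega_\ell=\frac{w_\ell}{\rho_\ell+\Lambda},\qquad\theta_\ell=\frac{\rho_\ell}{\rho_\ell+\Lambda}.
$$
By (2),
$$
\sum_\ell v_\ell\omega_\ell^2\le(1+\delta_n)V,\qquad\sum_\ell w_\ell(1-\theta_\ell)=\Lambda\sum_\ell\omega_\ell=O(\sqrt r).\tag{4}
$$
With cluster weights $a_\ell$, the pooled learner has $A=\sum_\ell a_\ell S_\ell$. Its bias vector is $g=G\beta$, where $G=(I+A)^{-1}$. Since $\|G\|_{\rm op}\le1$, its variance is at most $\sum_\ell v_\ell a_\ell^2$.

**Several batches.** We have $w_\ell\theta_\ell H_\ell=\omega_\ell S_\ell B_\ell$. Hence (4) gives
$$
\beta=\Delta+\sum_\ell w_\ell H_\ell\beta=\sum_\ell\omega_\ell S_\ell B_\ell\beta+O(\sqrt r).
$$
This is an approximate source condition in the sense of Engl et al. (1996). Take $a_\ell=T\omega_\ell$ with $T>0$. Let $J=[\sqrt{a_1}S_1^{1/2},\dots,\sqrt{a_K}S_K^{1/2}]$, and let $u$ have blocks $\sqrt{\omega_\ell/T}\,S_\ell^{1/2}B_\ell\beta$. Then $A=JJ^\top$ and $\beta=Ju+O(\sqrt r)$.

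From $B_\ell S_\ell B_\ell\preceq\rho_\ell B_\ell$ and (3) we get $\|u\|^2\le\|\Delta\|/T$. Since $\|GJ\|_{\rm op}\le1/2$,
$$
\sqrt{R_{\rm clu}}\le\Big\{\frac{\|\Delta\|}{4T}+(1+\delta_n)T^2V\Big\}^{1/2}+O(\sqrt r),
$$
uniformly in $T$. Finally,
$$
\inf_{T>0}\Big\{\frac{\|\Delta\|}{4T}+T^2V\Big\}=\tfrac34(\|\Delta\|^2V)^{1/3}\le\tfrac34(r^2/4)^{1/3}=c_2r^{2/3}.
$$
Squaring proves part 2.

**Mean shift.** Now $k=1$. Let $s_\ell$ be the top eigenvalue of $S_\ell$ and $P_\ell$ the projection onto a corresponding eigenvector. Let $\psi_\ell\in[0,\pi/2]$ be the angle between that line and $\beta$, and put $h_\ell=s_\ell/(s_\ell+\rho_\ell)$. All other eigenvalues are at most $\Lambda$, so
$$
b_\ell\ge(1-h_\ell)\cos^2\psi_\ell+\theta_\ell\sin^2\psi_\ell,\qquad\|H_\ell-h_\ell P_\ell\|_{\rm op}\le1-\theta_\ell .\tag{5}
$$
With (4), this gives $\beta=\sum_\ell w_\ell h_\ell P_\ell\beta+O(\sqrt r)$.

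For parameters $\nu\ge1$ and $T>0$, choose
$$
t_\ell=\min\Big\{1,\frac{s_\ell+\rho_\ell}{\nu(\rho_\ell+\Lambda)}\Big\},\qquad a_\ell=\frac{Tw_\ell t_\ell}{s_\ell+\rho_\ell}\le\frac{T\omega_\ell}{\nu}.
$$
The pooled variance is then at most $(1+\delta_n)T^2V/\nu^2$. Using $\|S_\ell-s_\ell P_\ell\|_{\rm op}\le\Lambda$ and (4),
$$
A\beta/T=\sum_\ell w_\ell t_\ell h_\ell P_\ell\beta+O(\sqrt r)=\beta-u+O(\sqrt r),\qquad u:=\sum_\ell w_\ell\theta_\ell(1-t_\ell)h_\ell P_\ell\beta .\tag{6}
$$

Only clusters with $t_\ell<1$ contribute to $u$. For these, $1-h_\ell=\theta_\ell/(\nu t_\ell)$. By (5) and the AM–GM inequality,
$$
\theta_\ell\cos^2\psi_\ell\le\nu t_\ell b_\ell,\qquad\theta_\ell\cos\psi_\ell\sin\psi_\ell\le\tfrac12\sqrt{\nu t_\ell}\,b_\ell .
$$
Write $u=\zeta\beta+u_\perp$ with $u_\perp\perp\beta$. On $[0,1]$ we have $t(1-t)\le1/4$ and $\sqrt t(1-t)\le2/\sqrt{27}$. So (3) gives
$$
0\le\zeta\le\nu\|\Delta\|/4,\qquad\|u_\perp\|\le\sqrt{\nu/27}\,\|\Delta\| .
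$$

Now set $\nu=(3^7/r)^{1/4}$ and $T^2=\nu^3/27$. Then $\zeta=O(r^{1/4})$, and (6) becomes
$$
A\beta=T'(\beta+d),\qquad T'=T(1-\zeta),\qquad\|d\|\le\sqrt{\nu/27}\,\|\Delta\|+O(\sqrt r).
$$
Applying $G$ gives $\beta-g=T'(g+Gd)$, that is, $(1+1/T')g=\beta/T'-Gd$. Both $1/T'$ and $\|d\|$ are $O(r^{3/8})$, and hence so is $\|g\|$. Since $\beta^\top Gd=g^\top d$,
$$
\|g\|^2\le\frac1{T'^2}+\|d\|^2+\frac{2\|g\|\|d\|}{T'}\le\frac{27}{\nu^3}+\frac{\nu\|\Delta\|^2}{27}+O(r^{7/8}).
$$
The variance is at most $(1+\delta_n)\nu V/27$. Therefore
$$
R_{\rm clu}\le(1+\delta_n)\Big(\frac{27}{\nu^3}+\frac{\nu r}{27}\Big)+O(r^{7/8})=(1+\delta_n)\,c_1r^{3/4}+O(r^{7/8}),
$$
which proves part 1. ∎

**Ensemble weights bounded below.** Suppose that $k=1$ and all $w_\ell\ge w_{\min}$. We may assume that $r/w_{\min}^2$ is small. Then (4) gives $\rho_\ell\ge\Lambda$, and (3) gives $1-h_\ell\le b_\ell\le\sqrt r/w_{\min}$. The choice $T=\nu=w_{\min}/(2\sqrt r)$ makes every $t_\ell=1$, so $u=0$ in (6). Hence $\|g\|\le1/T+O(\sqrt r)$ and the variance is $O(r)$. This proves the bound $R_{\rm clu}\le Cr/w_{\min}^2$ quoted in Section 2.3.

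### A.4 Proof of Theorem 2.4

The first lemma bounds the ensemble risk from above.

**Lemma A.3.** Under Assumption 2.1, fix convex weights $w_\ell$ and penalties $\rho_\ell>0$. Let $F_\ell=\sum_j\pi_j\mu_j\mu_j^\top$, summed over the batches of cluster $\ell$, and let $q_\ell=\rho_\ell(F_\ell+\rho_\ell I)^{-1}\beta$. Then
$$
\sqrt{R_{\rm ens}}\le\Big\{\Big\|\sum_\ell w_\ell q_\ell\Big\|^2+\sum_\ell\frac{w_\ell^2v_\ell}{\rho_\ell^2}\Big\}^{1/2}+\sum_\ell w_\ell\Big\{(\bar\gamma\,\beta^\top F_\ell^+\beta)^{1/2}+\frac{\Lambda\|q_\ell\|}{\rho_\ell}\Big\}+o_{\mathbb P}(1).
$$

*Proof.* Drop the index $\ell$ and write the cluster's design as $U+E$, where the rows of $U$ are the means. We have $B\beta-q=-(S+\rho I)^{-1}(S-F)q$, and
$$
(S-F)q=(U^\top Eq+E^\top Uq+E^\top Eq)/n+o(1).
$$
The first term is a combination of the $\mu_j$ with coefficients $n^{-1}\sum_{i\in j}z_i^\top q=o_{\mathbb P}(1)$. By Hanson–Wright, the second has squared norm $\bar\gamma\,q^\top Fq+o_{\mathbb P}(1)$, and $q^\top Fq\le\rho^2\beta^\top F^+\beta$. The third has norm at most $\Lambda\|q\|$. The claim follows from (2) and the triangle inequality. ∎

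The second lemma reduces arbitrary observation weights to a finite-dimensional problem.

**Lemma A.4.** Under Assumption 2.1, suppose that $\beta$ and all the means lie in $W$. There are $C,R_0>0$, independent of $\beta$ and the means, such that for each fixed $R\in(0,R_0)$ the following holds with probability tending to one. Whenever $\hat\beta_a$ has bias vector $g$ and variance $\mathcal V$ with $\|g\|^2+\mathcal V\le R$, there are numbers $\bar a_j\ge0$ and $m_j$, indexed by the batches, such that

$$v\sum_j\bar a_j^2/\pi_j\le\mathcal V+CR^{9/8},\tag{i}$$

$$|m_j-\bar a_j\,\mu_j^\top g|\le CR^{7/8},\tag{ii}$$

$$\Big\|\beta-(I-\Pi)g-\sum_jm_j\mu_j\Big\|\le C\min\Big\{R^{1/2},\ R^{1/4}\Big(\sum_j|m_j|+R^{7/8}\Big)^{1/2}\Big\}.\tag{iii}$$

*Proof.* Let $G=(I+A)^{-1}$, $\mathbf L=GX^\top D/n$ and $H=I-G=\mathbf LX$. Put $\tau=R^{1/8}$ and $\tilde a_i=\min(a_i,\tau)$. Call observation $i$ *heavy* if $a_i>\tau$, and *light* otherwise.

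*Step 1: the variance controls the truncated weights.* Since $x_i=Gx_i+Hx_i$, we have $\tilde a_i\|x_i\|\le a_i\|Gx_i\|+\tau\|Hx_i\|$. The columns of $\mathbf L$ are $a_iGx_i/n$, so Minkowski's inequality gives
$$
\sqrt{\bar\gamma}\,|\tilde a|_2\le\|\mathbf L\|_F+\tau\|HX^\top\|_F/n+o_{\mathbb P}(1).
$$
Let $Q$ project onto the top four left singular vectors of $X$. The other singular values are at most $\sqrt{\Lambda n}$. Therefore
$$
\|HX^\top Q\|_F\le2\|X\|_{\rm op}=o(n),\qquad\|HX^\top(I-Q)\|_F=\|\mathbf LXX^\top(I-Q)\|_F\le\Lambda n\|\mathbf L\|_F .
$$
It follows that, uniformly in $a$,
$$
v|\tilde a|_2^2\le(1+\tau\Lambda)^2\mathcal V+o_{\mathbb P}(1)\le\mathcal V+CR^{9/8}.\tag{7}
$$
Define $\bar a_j=n^{-1}\sum_{i\in j,\ \text{light}}a_i$. Then (i) follows from (7) by Cauchy–Schwarz. Also $|\tilde a|_2\le C\sqrt R$, and the fraction of heavy observations is at most $|\tilde a|_2^2/\tau^2\le CR^{3/4}$.

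*Step 2: the dual vector is small.* Put $\alpha_i=a_ix_i^\top g$ and $m_j=n^{-1}\sum_{i\in j}\alpha_i$. From $\beta-g=Ag$ we obtain
$$
\beta-g=\sum_jm_j\mu_j+E^\top\alpha/n,\qquad\frac1n\sum_ia_i(x_i^\top g)^2=g^\top(\beta-g)\le\|g\|.\tag{8}
$$
By Cauchy–Schwarz, the light observations contribute at most $(|\tilde a|_1\|g\|)^{1/2}\le C\sqrt R$ to $|\alpha|_1$. The heavy ones contribute at most $CR^{3/8}|\alpha|_2$. The first identity in (8) gives $\Pi E^\top\alpha/n=-\Pi g$. So (1) yields $|\alpha|_2\le C\sqrt R+CR^{3/8}|\alpha|_2$, and hence $|\alpha|_2\le C\sqrt R$ if $R_0$ is small.

*Step 3: reduction to batch totals.* For $i$ in batch $j$, write
$$\alpha_i=a_i\mathbf 1\{i\text{ light}\}\,\mu_j^\top g+\alpha_i'.$$
Thus $\alpha_i'=\alpha_i$ for heavy $i$, and $\alpha_i'=a_iz_i^\top g$ for light $i$. Then
$$
|\alpha'|_1\le CR^{3/8}|\alpha|_2+\sqrt\Lambda\,|\tilde a|_2\|g\|\le CR^{7/8},
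$$
which proves (ii). The first summand has constant sign within each batch, so $|\alpha|_1\le\sum_j|m_j|+2|\alpha'|_1$. For $t\le4$, Hölder's inequality gives
$$
|e_t^\top E^\top\alpha|/n\le|Ee_t|_4\,|\alpha|_{4/3}\le C(|\alpha|_1|\alpha|_2)^{1/2}.
$$
Together with $|\alpha|_1\le|\alpha|_2\le C\sqrt R$ and (8), this proves (iii). ∎

In the two constructions, $n\to\infty$ first and then $r\to0$. The symbols $O$, $o$ and $\asymp$ refer to $r\to0$. They are uniform in $a$ and hold with probability tending to one for each small fixed $r$. We write $g_t=e_t^\top g$. In both constructions $v_\ell=v/2+o_{\mathbb P}(1)$.

**Mean shift: construction.** Define positive numbers $w,\varphi,M,\varepsilon$ by
$$
w=(3r/4)^{1/4},\qquad w\varphi^2=\sqrt{r/6},\qquad M^2=6w^2\sqrt v/r,\qquad\varepsilon=w\varphi .
$$
Then $\varphi\asymp r^{1/8}$, $M\asymp r^{-1/4}$ and $\varepsilon\asymp r^{3/8}$. Direct substitution gives
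$$
c_1r^{3/4}=\tfrac89\varepsilon^2,\qquad 2\sqrt{2v}\,w/M^2=\tfrac43\varepsilon^2.\tag{9}
$$
Take
$$
\mu_1=M(\cos\varphi\,e_1+\sin\varphi\,e_2),\qquad\mu_2=e_1/r,\qquad\beta=\cos\varepsilon\,e_1+\sin\varepsilon\,e_2 .
$$

**Mean shift: the ensemble.** Use weights $(w,1-w)$ and penalties $\rho_1=M^2\varphi^2/2$ and $\rho_2=1/r$. Let $P_\ell$ project onto the line of $\mu_\ell$. Then $q_1=\beta-P_1\beta/(1+\varphi^2)$ and $q_2=\beta-P_2\beta+O(r)$.

The means make signed angles $(1-w)\varphi$ and $-w\varphi$ with $\beta$. So the component of $\beta-wP_1\beta-(1-w)P_2\beta$ along $\beta$ lies in $[0,w\varphi^2]$. Its orthogonal component has length
$$
\tfrac12\big|w\sin(2(1-w)\varphi)-(1-w)\sin(2w\varphi)\big|=O(w\varphi^3).
$$
Consequently
$$
\Big\|\sum_\ell w_\ell q_\ell\Big\|^2\le(4+o(1))w^2\varphi^4=\tfrac23r+o(r),\qquad\sum_\ell\frac{w_\ell^2v_\ell}{\rho_\ell^2}=\tfrac13r+o(r).
$$
In the second sum of Lemma A.3, cluster 1 contributes at most $w\sqrt{2\bar\gamma}/M+O(\varphi\sqrt r)=\sqrt{\chi r/3}+o(\sqrt r)$, and cluster 2 contributes $O(r)$. Hence $\sqrt{R_{\rm ens}}\le(1+\sqrt\chi+o(1))\sqrt r$.

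**Mean shift: reweighted pooling.** It suffices to consider $a$ with risk at most $R=c_1r^{3/4}$. Apply Lemma A.4 and put $u=m_1M/w$.

First use (iii) with the error bound $O(R^{1/2})=O(\varepsilon)$. Its second coordinate gives $u=O(1)$, so $m_1=O(r^{1/2})$. Its first coordinate then gives $m_2=O(r)$. The error in (iii) is therefore $O(r^{7/16})=o(\varepsilon)$, and the second coordinate now reads
$$
g_2=\varepsilon(1-u+o(1)).
$$
By (i), $\mathcal V\ge2v\bar a_1^2-o(\varepsilon^2)$, and in particular $\bar a_1=O(\varepsilon)$. Dividing (ii) by $M$,
$$
\bar a_1|g_1|\ge|u|\,w/M^2-O(\varphi\varepsilon^2)-O(R^{7/8}/M)=|u|\,w/M^2-o(\varepsilon^2).
$$
By the AM–GM inequality and (9),
$$
\|g\|^2+\mathcal V\ge g_2^2+2\sqrt{2v}\,\bar a_1|g_1|-o(\varepsilon^2)\ge\varepsilon^2\big\{(1-u)^2+\tfrac43|u|-o(1)\big\}.
$$
The function $(1-u)^2+\frac43|u|$ has minimum $8/9$, at $u=1/3$. By (9), this proves part 1.

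**Two batches: construction.** Put $\varepsilon=(4r)^{1/3}$, $\varphi=r^{7/24}$ and $M^2=\sqrt v/r$. Then
$$
\varepsilon=o(\varphi),\qquad\varphi^2=o(\sqrt r),\qquad c_2r^{2/3}=\tfrac3{16}\varepsilon^2,\qquad v/M^4=\varepsilon^6/16 .
$$
Define
$$
\xi_1=e_2+\varepsilon e_3+\varphi e_4,\qquad\xi_2=e_1+\varepsilon e_3-\varphi e_4,\qquad\beta=\frac{e_1+e_2+\varepsilon e_3}{\sqrt{2+\varepsilon^2}} .
$$
Cluster $\ell$ has two batches, each with $\pi_j=1/4$, whose means are $\mu_{\ell,\pm}=e_\ell/r\pm M\xi_\ell$.

**Two batches: the ensemble.** Use equal weights and the common penalty $\rho=M^2\sqrt{r/2}$. Here $F_\ell=(e_\ell e_\ell^\top/r^2+M^2\xi_\ell\xi_\ell^\top)/2$, with $e_\ell\perp\xi_\ell$. The projection of $\beta$ onto the range of $F_\ell$ is
$$
\frac1{\sqrt{2+\varepsilon^2}}\Big(e_\ell+\frac{1+\varepsilon^2}{1+\varepsilon^2+\varphi^2}\,\xi_\ell\Big),
$$
and the average of these two projections is $\beta+O(\varphi^2)$. Shrinkage within the range of $F_\ell$ contributes $(2\rho/M^2)\,e_{3-\ell}/\sqrt2+o(\sqrt r)$ to $q_\ell$. Therefore
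$$
\big\|\tfrac12(q_1+q_2)\big\|^2=\tfrac12r+o(r),\qquad\sum_\ell\frac{v_\ell}{4\rho^2}=\tfrac12r+o(r).
$$
Also $\bar\gamma\,\beta^\top F_\ell^+\beta=(1+o(1))\bar\gamma/M^2=(1+o(1))\chi r$, and $\|q_\ell\|/\rho=o(\sqrt r)$. Lemma A.3 gives $\sqrt{R_{\rm ens}}\le(1+\sqrt\chi+o(1))\sqrt r$.

**Two batches: reweighted pooling.** Consider $a$ with risk at most $R=3\varepsilon^2/16$, and apply Lemma A.4. With $d_\ell=M(m_{\ell,+}-m_{\ell,-})$,
$$
\sum_jm_j\mu_j=\sum_\ell\big\{(m_{\ell,+}+m_{\ell,-})\,e_\ell/r+d_\ell\,\xi_\ell\big\}.
$$
First use (iii) with the error bound $O(\varepsilon)$. Coordinate 3 gives $d_1+d_2=O(1)$, and coordinate 4 gives $d_1-d_2=O(\varepsilon/\varphi)=o(1)$. Coordinates 1 and 2 then give $m_{\ell,+}+m_{\ell,-}=O(r)$. So every $m_j$ is $O(\sqrt r)$, and the error in (iii) improves to $O(r^{5/12})=o(\varepsilon)$.

Put $u=\sqrt2(d_1+d_2)$. Coordinate 3 now gives
$$
g_3=\varepsilon(1-u+o(1))/\sqrt2 .
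$$
Since $g_3^2\le R$, we have $u\ge1-\sqrt{3/8}-o(1)\ge1/3$. It follows that $m_{\ell,\pm}=\pm(1+o(1))\,u/(4\sqrt2M)$. As $R^{7/8}=o(1/M)$, (ii) shows that every $\bar a_{\ell,\pm}$ is positive and that
$$
g_\ell/r\pm M\xi_\ell^\top g=\pm(1+o(1))\frac{u}{4\sqrt2\,M\,\bar a_{\ell,\pm}} .\tag{10}
$$

The two right-hand sides have opposite signs. Hence $\xi_\ell^\top g>0$ and $|g_\ell|\le rM\xi_\ell^\top g=O(r^{5/6})=o(\varepsilon^2)$ for $\ell=1,2$. Define $h>0$ by
$$
\sqrt2\,\varepsilon^2h=(\xi_1+\xi_2)^\top g=g_1+g_2+2\varepsilon g_3 .
$$
Then $h=1-u+o(1)$. Subtracting the two cases of (10) and summing over $\ell$ gives
$$
\sum_j1/\bar a_j=(1+o(1))\,16M^2\varepsilon^2h/u .
$$
Any four positive numbers satisfy $\sum_j\bar a_j^2\ge64(\sum_j1/\bar a_j)^{-2}$. So (i) yields
$$
\mathcal V+o(\varepsilon^2)\ge4v\sum_j\bar a_j^2\ge(1-o(1))\frac{v\,u^2}{M^4\varepsilon^4h^2}=(1-o(1))\frac{\varepsilon^2(1-h)^2}{16h^2},
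$$
where the last step uses $u\ge1/3$. Adding $g_3^2=\varepsilon^2h^2/2+o(\varepsilon^2)$,
$$
\|g\|^2+\mathcal V\ge(1-o(1))\frac{\varepsilon^2}{16}\Big\{8h^2+\frac{(1-h)^2}{h^2}\Big\}-o(\varepsilon^2).
$$
The expression in braces is at least $3$, because
$$8h^4+(1-h)^2-3h^2=(2h-1)^2(2h^2+2h+1)\ge0.$$
This proves part 2. ∎

### A.5 Proof of Theorem 2.5

**Construction.** Write $\mathbb R^{2N+2}=\mathbb R^2\oplus\mathbb R^N\oplus\mathbb R^N$. Let $u_1,\dots,u_N$ be the columns of $I_N-\mathbf 1\mathbf 1^\top/N$. Choose $\psi\in(0,\pi/2)$ with $\sin\psi=r^{1/4}$, and put $t=30\sqrt N/\kappa$. Let $\mu_1=(\cos\psi,\sin\psi)$ and $\mu_2=(\cos\psi,-\sin\psi)$. The rows of the two designs and the coefficient vector are
$$
x_{1,i}=(\mu_1,\ Nu_i,\ 0),\qquad x_{2,i}=(\mu_2,\ Nu_i,\ tu_i),\qquad\beta=e_1 .
$$

**The ensemble.** Since $\sum_iu_i=0$, the matrix $X_\ell^\top X_\ell$ is the direct sum of $N\mu_\ell\mu_\ell^\top$ and a matrix with $N-1$ nonzero eigenvalues, each at least $N^2$. So the ridgeless learner on cluster $\ell$ has mean $(\cos\psi\,\mu_\ell,0,0)$ and variance at most $2\sigma^2/N$. The average of the two learners has squared bias $\sin^4\psi=r$ and variance at most $\sigma^2/N$.

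**Reduction to a projection.** Fix weights and a filter $f$. Absorb the factor $1/n$ into $D$, so that $A=X^\top DX$. Let $Q$ project onto the eigenvectors of $A$ whose eigenvalues satisfy $f(\lambda)\ge\kappa$. Put $g=(I-Q)\beta$ and $\mathbf L_Q=QA^+X^\top D$, so that $\mathbf L_QX=Q$. The risk of the filtered estimator is at least
$$
(1-\kappa)^2\|g\|^2+\sigma^2\kappa^2\|\mathbf L_Q\|_F^2 .\tag{11}
$$
We may therefore assume that $\|g\|\le(1-\kappa)\sin\psi$, and in particular that $Q\ne0$. Rescale $D$ so that the smallest eigenvalue of $A$ on the range of $Q$ equals $1$. This does not change $\mathbf L_Q$. By monotonicity of $f$, all eigenvalues on the orthogonal complement are below $1$.

**Small bias forces large weights on most observations.** Let $\alpha=\mathbf L_Q^\top\beta=DXA^+Qβ$, with blocks $\alpha_1,\alpha_2\in\mathbb R^N$. Its entries vanish wherever the weight is zero, and
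$$
X^\top\alpha=\beta-g,\qquad\sum_{a_{\ell,i}>0}\alpha_{\ell,i}^2/a_{\ell,i}=\beta^\top QA^+\beta\le1.\tag{12}
$$
Write $\alpha_\ell=(m_\ell/N)\mathbf 1+\alpha_\ell^\circ$ with $\alpha_\ell^\circ\perp\mathbf 1$.

The first block of $X^\top\alpha=\beta-g$ gives $m_1+m_2\ge1-\sin\psi$ and $|m_1-m_2|\le1-\kappa$. Since $\sin\psi\le\kappa/24$, both $m_\ell$ are at least $\kappa/3$. The other two blocks give $N\|\alpha_1^\circ+\alpha_2^\circ\|\le\sin\psi$ and $t\|\alpha_2^\circ\|\le\sin\psi$. Hence $\|\alpha_\ell^\circ\|\le\kappa/(12\sqrt N)$ for both $\ell$.

Let $a_*=\kappa^2/(144N)$ and $I_\ell=\{i:a_{\ell,i}<a_*\}$. By (12), the restriction of $\alpha_\ell$ to $I_\ell$ has norm at most $\kappa/(12\sqrt N)$. The triangle inequality gives
$$\frac{\kappa}{3N}\sqrt{|I_\ell|}\le\frac{\kappa}{6\sqrt N},$$
so $|I_\ell|\le N/4$. The complement $J$ of $I_1\cup I_2$ thus has at least $N/2$ elements.

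**Large weights force large variance.** Let $P$ project onto the vectors of the third block that are supported on $J$ and sum to zero. Then $\mathrm{Tr}P=|J|-1\ge N/4$. Put $d_i=x_{2,i}-x_{1,i}$, and let $\bar d$ be the average of the $d_i$ over $J$. Then
$$
A\succeq\frac{a_*}2\sum_{i\in J}d_id_i^\top\succeq\frac{a_*}2\sum_{i\in J}(d_i-\bar d)(d_i-\bar d)^\top=\frac{a_*t^2}2P\succeq3P .
$$
Consequently $I-Q\preceq2(I+A)^{-1}\preceq2(I+3P)^{-1}$, which gives $\mathrm{Tr}(QP)\ge\frac12\mathrm{Tr}P$. On the other hand,
$$
\mathrm{Tr}(QP)=\mathrm{Tr}(\mathbf L_QXP)\le\|\mathbf L_Q\|_F\|XP\|_F=\|\mathbf L_Q\|_F\;t\sqrt{\mathrm{Tr}P}.
$$
So $\|\mathbf L_Q\|_F^2\ge\mathrm{Tr}P/(4t^2)\ge(\kappa/120)^2$. Substituting in (11) completes the proof. ∎

### A.6 Proof of Corollary 2.6

Part 1, and the first two cases of part 2, follow by letting $r\to0$ in Theorem 2.4.

Suppose that part 1 of Theorem 2.3 held for $R_{\rm obs}$ with a leading constant $c$ independent of $\sigma$. Its right-hand side is increasing in $R_{\rm ens}$. Inserting the first example and letting $r\to0$ and then $\delta\to0$ gives $c_1\le c\,(1+\sqrt\chi)^{3/2}$. Letting $\sigma\to\infty$ gives $c\ge c_1$. The second example gives $c\ge c_2$ for part 2 of Theorem 2.3 in the same way.

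For arbitrary designs, use Theorem 2.5 with $N\ge\sigma^2/r^2$. For small $r$, it gives $R_{\rm ens}\le r+r^2$ and $R_{\rm filt}\ge(1-\kappa)^4\sqrt r$. Letting $r\to0$ and then $\kappa\to0$ shows that both the exponent $1/2$ and the constant $1$ are optimal. ∎
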